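\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Finite Sample Bound for\\ Domain Generalization by Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization asks for a rule, trained on labeled samples from several distributions, that turns unlabeled data of a new distribution into a predictor.
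Holzleitner, Pereverzyev and Zellinger proposed a two-step regression algorithm for this task and bounded its idealized excess risk.
We give a short proof of their bound.
Both steps are handled by one leave-one-out inequality, which we derive from the Cauchy--Schwarz and Jensen inequalities.
The argument lowers the confidence factor from $\delta^{-2}\log(4/\delta)$ to $\delta^{-1}$, and it gives the rate without their coercivity assumption, which cannot be satisfied.
A few more lines remove their assumptions on the estimation errors, at the cost of an additive term.
\end{abstract}

\section{Introduction}

A predictor is often applied to a population that contributed nothing to its training data.
Domain generalization \citep{blanchard2011,muandet2013,blanchard2021} models this by making the distribution itself random.
The learner receives $n$ labeled points from each of $N$ \textit{source} distributions, and must then predict on a \textit{target} distribution of which only the inputs are visible.

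\citet{hpz2023} approach the task by two ridge regressions.
The first estimates the regression function of each source.
The second fits a linear operator that sends the mean embeddings of the source inputs to these estimates.
Their main result, Theorem~6, gives a rate for the excess risk.
In this note, we ask \textit{how little is needed to prove this rate.}

The original proof, the only one we know of, analyzes the two regressions by separate means.
For the first, it quotes a theorem of \citet{guo2017}.
For the second, it follows \citet{tong2022} through nine steps, which use the concentration inequality of \citet{pinelis1994}, a second-order expansion of operator inverses, and an inequality for fractional powers of operators.
A coercivity assumption then converts the result into an operator norm bound.
Later work treats other estimators, such as polynomial functional regression \citep{hp2023} and linear transformers \citep{liu2026}.

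We use the leave-one-out method instead (cf.~\citealp{forster2002,zhang2003,vaskevicius2023}).
The closest earlier work is \citet{mourtada2022}.
Their Theorem~1 is a sharper form of our Lemma~\ref{lem:ridge} for scalar outputs, and we take from them the idea of combining a rank-one update with exchangeability.
They split the error into bias and variance, symmetrize each part, and use operator convexity of the inverse.
We shorten this argument in two ways.
Giving the test point a noise term of its own lets one symmetrization handle the whole error.
Since a cruder bias term suffices here, Cauchy--Schwarz on diagonal entries can replace operator convexity.
The note contributes the following:
\begin{itemize}
\item A proof of the theorem of \citet{hpz2023}, constants included, that quotes no result from learning theory and no tail bound other than Markov's inequality.
\item A stronger statement, which holds in expectation and needs no coercivity. Jensen's inequality takes the place of the operator norm bound.
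\item A version in which the estimation errors may be biased and may depend on the inputs.
\end{itemize}

\section{Background on Domain Generalization}

\subsection{Idealized Risk}

Inputs lie in a compact set $\X\subset\mathbb{R}^d$ of Lebesgue measure one, and outputs lie in a compact set $\Y\subset\mathbb{R}$.
A \textit{domain} is a distribution $P$ on $\X\times\Y$, with input marginal $P_\X$ and regression function $f_P(x):=\int y\diff P(y|x)$.
Draw $P$ from a meta-distribution $E$, and then draw $\z=(x_j,y_j)_{j=1}^n$ from $P^n$; write $\x=(x_j)_{j=1}^n$.
The sources $(P^{(i)},\z^{(i)})_{i=1}^N$ are independent copies of $(P,\z)$.

A \textit{model} $g$ assigns a function $g(P_\X):\X\to\mathbb{R}$ to each marginal.
Its idealized risk and its excess risk are
\[
\mathcal{E}^\infty(g):=\iint\big(g(P_\X)(x)-y\big)^2\diff P(x,y)\diff E(P),
\qquad
\Rk(g):=\mathcal{E}^\infty(g)-\inf_{h}\mathcal{E}^\infty(h),
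\]
where $h$ ranges over all models.
Models, and all choices that depend on $P$, are taken to be measurable.

\subsection{Functional Regression Approach}
\label{subsec:algorithm}

Fix a kernel $k$ with reproducing kernel Hilbert space $\Hs_k$.
The mean embeddings of $P_\X$ and $\x$ are $m_{P_\X}:=\int k(\cdot,x)\diff P_\X(x)$ and $m_\x:=\frac1n\sum_{j=1}^n k(\cdot,x_j)$.
We adopt throughout the Ansatz of \citet{hpz2023},
\begin{align}
\label{eq:ansatz}
f_P=Gm_{P_\X}+\varepsilon,\qquad (Gm)(t)=a_0(t)+\int_\X\beta(t,x)m(x)\diff x,
\end{align}
in which $\varepsilon\in L^2(\X)$ is centered and independent of $P_\X$, with $\sigma^2:=\Ex\norm{\varepsilon}^2_{L^2(\X)}<\infty$.
Their algorithm uses a kernel $k^{(i)}$ for source $i$ and computes the two minimizers\footnote{The factor $1/n$ in Eq.~\eqref{eq:first} is absent from the formula printed by \citet{hpz2023}. We read this as a misprint, because their choice of $\lambda_i$ and the theorem of \citet{guo2017} that they apply both refer to the averaged loss.}
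\begin{align}
f_{\z^{(i)}}&:=\operatorname*{arg\,min}_{f\in\Hs_{k^{(i)}}}\ \frac1n\sum_{j=1}^n\big(f(x^{(i)}_j)-y^{(i)}_j\big)^2+\lambda_i\norm{f}^2_{\Hs_{k^{(i)}}},
\label{eq:first}\\
\widehat\beta&:=\operatorname*{arg\,min}_{b(t,\cdot)\in\Hs_k}\ \frac1N\sum_{i=1}^N\Big\lVert f_{\z^{(i)}}-\int_\X b(\cdot,x)m_{\x^{(i)}}(x)\diff x\Big\rVert^2_{L^2(\X)}+\lambda\int_\X\norm{b(t,\cdot)}^2_{\Hs_k}\diff t.
\label{eq:second}
\end{align}
It returns the model $\widehat g(P_\X):=\widehat Gm_{P_\X}$, where $\widehat G$ is the integral operator with kernel $\widehat\beta$.

\section{Problem}

The theorem to be proved states that, under the assumptions listed in Subsection~\ref{subsec:assumptions} and with
\begin{align}
\label{eq:parameters}
\lambda=N^{-\frac1{1+c_6}},\qquad \lambda_1=\dots=\lambda_N=n^{-\frac1{1+c_3}},
\end{align}
the bound
\begin{align}
\label{eq:original}
\Rk(\widehat g)\le C'(n)\,\frac{\log(4/\delta)}{\delta^2}\,N^{-\frac1{1+c_6}}
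\end{align}
holds with probability at least $1-\delta$.
The constant $C'(n)$ is recalled in Corollary~\ref{cor:original}.

One point needs care.
The coercivity assumption (B2) is never satisfied (Remark~\ref{rem:assumptions}), so a formal proof could stop at that observation.
It would say nothing about the algorithm.
Our aim is therefore a short proof of a bound that holds without (B2) and implies Eq.~\eqref{eq:original}.

\section{Summary of Results}

Eq.~\eqref{eq:first} and Eq.~\eqref{eq:second} are both ridge regressions between Hilbert spaces, so one inequality (Lemma~\ref{lem:ridge}) covers them.
It controls the error of $\widehat G$ at a new empirical embedding $m_\x$.
The risk involves $m_{P_\X}=\Ex[m_\x\mid P]$ instead, where the mean squared error can only be smaller (Lemma~\ref{lem:risk}).
Together, the lemmas give
\[
\Ex\,\Rk(\widehat g)=\mathcal{O}\big(N^{-\frac1{1+c_6}}\big)
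\]
without (B2) (Theorem~\ref{thm:main}), and Markov's inequality yields Eq.~\eqref{eq:original}.
As a supplement, Theorem~\ref{thm:general} gives the rate $N^{-1/(1+c_6)}+n^{-1/(1+c_3)}$ when (B3) and (B4) are dropped too.

\section{Finite Sample Error Bound}

This section contains the precise statements. They are proved in Section~\ref{sec:proofs}.

\subsection{Notation}

An unlabeled norm of a function on $\X$ is that of $L^2(\X)$, and $L^2(P)$ stands for $L^2(P_\X)$.
We write $\norm{\cdot}_\HS$ for the Hilbert--Schmidt norm, $v\otimes u$ for the operator $h\mapsto\ip{u,h}v$, and $\preceq$ for the order on self-adjoint operators.
A positive trace class operator $T$ with eigenvalues $\theta_l$ has the \textit{effective dimension} $\gamma_T(\lambda):=\sum_l\theta_l/(\theta_l+\lambda)$, as in \citet{caponnetto2007}.

The integral operators of $k$ on $L^2(\X)$ and $L^2(P)$ are $G_k$ and $G_{k,P}$.
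We put $G_C:=\Ex[m_\x\otimes m_\x]$ and $T_k:=G_k^{1/2}G_CG_k^{1/2}$ on $L^2(\X)$, and $M:=\max_{y\in\Y}|y|$.
With $f_\z$ the estimator of Eq.~\eqref{eq:first} for the sample $\z$, the two \textit{estimation errors} are
\[
\eta':=f_\z-f_P,\qquad \eta'':=G(m_{P_\X}-m_\x).
\]

\subsection{Assumptions}
\label{subsec:assumptions}

We keep the labels of \citet{hpz2023}.
The constants are positive and do not depend on $P$, which ranges over the support of $E$. The exponents satisfy $c_3,c_6\le1$.

\paragraph*{Assumptions on Kernels and Regularity}
\begin{enumerate}[label=(A\arabic*)]
\item Every kernel used belongs to a family $\mathcal K$ of continuous kernels whose diagonal values are at most $\kappa^2$.
\item $f_P=G_{k_P,P}^{1/2}\,g_P$ with $k_P\in\mathcal K$ and $\norm{g_P}_{L^2(P)}\le c_1$. As in the original proof, Eq.~\eqref{eq:first} is run with this kernel, $k^{(i)}=k_{P^{(i)}}$.
\item $\gamma_{G_{k',P}}(\lambda)\le c_2\lambda^{-c_3}$ for all $k'\in\mathcal K$ and $\lambda>0$.
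\item The kernel $k$ is universal and $\int_\X\norm{\beta(t,\cdot)}^2_{\Hs_k}\diff t\le c_4$. We write $\beta(t,\cdot)=G_k^{1/2}f_0(t,\cdot)$ with $f_0\in L^2(\X^2)$.
\item $\gamma_{T_k}(\lambda)\le c_5\lambda^{-c_6}$ for all $\lambda>0$.
\item $a_0=0$.
\end{enumerate}

\paragraph*{Assumptions on the Domains}
\begin{enumerate}[label=(B\arabic*)]
\item $c_*^{-1}\norm{f}_{L^2(P)}\le\norm f\le c^*\norm{f}_{L^2(P)}$ for all $f$.
\item $\norm{f}^2_{L^2(\X^2)}\le c_7\ip{G_Cf,f}_{L^2(\X^2)}$ for all $f\in L^2(\X^2)$, with $G_C$ acting on one variable.
\item Each of $\eta'$ and $\eta''$ is independent of $m_\x$.
\item $\Ex\eta'=\Ex\eta''=0$.
\end{enumerate}

\begin{remark}
\label{rem:assumptions}
By (A1), $|k|\le\kappa^2$, so every mean embedding has norm at most $\kappa^2$.
Take orthonormal $\phi_1,\dots,\phi_r\in L^2(\X)$ and apply (B2) to each function $\phi_l(t)\phi_l(x)$.
Summing and using Bessel's inequality gives
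\begin{align}
\label{eq:coercive}
r\le c_7\,\Ex\sum_{l=1}^r\ip{m_\x,\phi_l}^2\le c_7\kappa^4 .
\end{align}
As $r$ is arbitrary, (B2) cannot hold.
Assumption (B3) can hold, but it is restrictive.
Since $\Ex[\eta''\mid P]=0$, we have $\Ex\norm{\eta''}^2=-\Ex\ip{\eta'',Gm_\x}$, so (B3) forces $\eta''=0$ almost surely.
This is the reason for including Theorem~\ref{thm:general}.
\end{remark}

\subsection{Preliminaries}

The first lemma is a Hilbert-valued variant of \citet[Theorem~1]{mourtada2022}.

\begin{lemma}
\label{lem:ridge}
Let $U,V$ be separable real Hilbert spaces and let $B:U\to V$ be Hilbert--Schmidt.
Let $(u_j,e_j)_{j=0}^N$ be independent copies of a pair $(u,e)\in U\times V$ such that, almost surely,
\[
\norm u\le R,\qquad \Ex[e\mid u]=0,\qquad \Ex[\norm e^2\mid u]\le s^2 .
\]
Put $T:=\Ex[u\otimes u]$. For $\lambda>0$, let $\widehat B$ minimize
$\frac1N\sum_{j=1}^N\norm{Bu_j+e_j-Au_j}^2+\lambda\norm A_\HS^2$
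over Hilbert--Schmidt operators $A$. Then
\begin{align}
\label{eq:ridge}
\Ex\norm{(\widehat B-B)u_0}^2\le\Big(1+\frac{R^2}{N\lambda}\Big)^2\Big(\lambda\norm B_\HS^2+\frac{s^2\gamma_T(\lambda)}N\Big).
\end{align}
In particular, if $\lambda=N^{-1/(1+\alpha)}$ with $\alpha>0$, and $\gamma_T(\lambda)\le c\lambda^{-\alpha}$, then
\begin{align}
\label{eq:ridge_rate}
\Ex\norm{(\widehat B-B)u_0}^2\le(1+R^2)^2\big(\norm B_\HS^2+cs^2\big)N^{-\frac1{1+\alpha}}.
\end{align}
\end{lemma}

The second lemma makes coercivity unnecessary.

\begin{lemma}
\label{lem:risk}
Assume (A1), (A4), (A6) and (B1).
For every bounded operator $A$ on $L^2(\X)$, the model $g_A(P_\X):=Am_{P_\X}$ satisfies
$\Rk(g_A)\le c_*^2\,\Ex\norm{(A-G)m_\x}^2$.
\end{lemma}

\subsection{Convergence Rates Result}

Fix any $c_8\ge(1+\kappa^2)^2(c_1^2+c_2M^2)$,\footnote{\citet{hpz2023} leave $c_8$ unspecified in their statements. The value computed in their proof is at least $(c_1^2+M^2/\kappa^2)(1+2\kappa^2+2\kappa\sqrt{c_2})^4$. It is admissible here, since the second factor is at least $(1+\kappa^2)^2\max\{1,\kappa^2c_2\}$.}
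and put
\[
\rho_n:=(c^*)^2c_8\,n^{-\frac1{1+c_3}}+c_4\kappa^6n^{-1},\qquad \bar\sigma^2:=\sigma^2+\rho_n .
\]
In the three statements below, $n,N\ge1$ are arbitrary and $\widehat g$ is computed with the parameters in Eq.~\eqref{eq:parameters}.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A6), (B1), (B3) and (B4). Then
\[
\Ex\,\Rk(\widehat g)\le K(n)\,N^{-\frac1{1+c_6}},\qquad
K(n):=c_*^2(1+\kappa^6)^2\big(\norm{f_0}^2_{L^2(\X^2)}+3c_5\bar\sigma^2\big).
\]
For $0<\delta<1$, it follows that $\Rk(\widehat g)\le\delta^{-1}K(n)N^{-1/(1+c_6)}$ with probability at least $1-\delta$.
\end{theorem}

A comparison of constants recovers the original statement.

\begin{corollary}[{\citealp[Theorem~6]{hpz2023}}]
\label{cor:original}
Assume (A1)--(A6) and (B1)--(B4), and let $0<\delta<1$.
Then Eq.~\eqref{eq:original} holds with probability at least $1-\delta$, where
\[
C'(n):=2\kappa^8c_7c_*^2\big(\kappa^{-10}D^6\bar\sigma^2+D^2\norm{f_0}^2_{L^2(\X^2)}\big),\qquad D:=2\kappa^5(\kappa^5+\sqrt{c_5})+1.
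\]
\end{corollary}

The last result is not needed for the corollary. It assumes nothing about the estimation errors.

\begin{theorem}
\label{thm:general}
Assume only (A1)--(A6) and (B1). Then
\[
\Ex\,\Rk(\widehat g)\le2c_*^2(1+\kappa^6)^2\Big[\big(\norm{f_0}^2_{L^2(\X^2)}+c_5\sigma^2\big)N^{-\frac1{1+c_6}}+2\rho_n\Big].
\]
\end{theorem}

\section{Example}

We check that the hypotheses of the two theorems can be met.
Let $\X=[0,1]$ and $\Y=[-3,3]$. Take the universal kernel $k(x,x')=1+\min\{x,x'\}$, the domain kernels $k_P\equiv1$, and a constant slope $\beta\in\{0,1\}$.
To draw a domain, give $P_\X$ the density $1$ or $\frac12+x$ with equal probability, draw an independent uniform sign $\varepsilon$, and label every point by the constant $Gm_{P_\X}+\varepsilon$.
Then (A1)--(A6) and (B1) hold with $c_3=c_6=1$, because the densities lie in $[\frac12,\frac32]$ and $\gamma_T(\lambda)\le\operatorname{Tr}(T)/\lambda$.

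For $\beta=0$, we have $\eta'=-\lambda_1\varepsilon/(1+\lambda_1)$ and $\eta''=0$, so Theorem~\ref{thm:main} applies.
For $\beta=1$, the best prediction is $4/3$ under the first marginal and $11/8$ under the second.
Here (B3) fails, and Theorem~\ref{thm:general} applies.

\section{Conclusion and Future Work}

The finite sample bound of \citet{hpz2023} follows from one leave-one-out inequality, applied within the domains and then across them.
The confidence factor obtained in this way is $1/\delta$.
We have not addressed logarithmic confidence factors, faster rates for smoother slopes, or the optimal dependence on $n$ in Theorem~\ref{thm:general}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Define, with the test index $j=0$ included in both sums,
\[
S:=N\lambda I+\sum_{j=0}^Nu_j\otimes u_j,\qquad v_j:=S^{-1/2}u_j,\qquad W:=\sum_{j=0}^Ne_j\otimes v_j-N\lambda BS^{-1/2}.
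\]
The operators $S$ and $W$ are symmetric functions of the $N+1$ pairs, and
\begin{align}
\label{eq:frame}
\sum_{j=0}^Nv_j\otimes v_j=I-N\lambda S^{-1}\preceq I .
\end{align}

\textbf{Step 1:}
Let $S_0:=S-u_0\otimes u_0$. Computing $SS_0^{-1}u_0$ shows that
\begin{align}
\label{eq:update}
S_0^{-1}u_0=aS^{-1}u_0,\qquad 1\le a:=1+\ip{u_0,S_0^{-1}u_0}\le1+\frac{R^2}{N\lambda}.
\end{align}
The normal equation for $\widehat B$ reads $(\widehat B-B)S_0=\sum_{j=1}^Ne_j\otimes u_j-N\lambda B$.
Applying both sides to the vector in Eq.~\eqref{eq:update} gives
\[
(\widehat B-B)u_0=a\,(W-e_0\otimes v_0)v_0 .
\]

\textbf{Step 2:}
Given $u_0,\dots,u_N$, the $e_j$ are independent and centered.
In particular, restoring the term with $e_0$ cannot decrease the second moment. Hence
\begin{align*}
\Ex\norm{(W-e_0\otimes v_0)v_0}^2\le\Ex\norm{Wv_0}^2
&=\frac{\Ex\sum_{j=0}^N\norm{Wv_j}^2}{N+1}\\
&\le\frac{\Ex\norm W_\HS^2}{N+1}
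\le\frac{N\lambda\norm B_\HS^2+s^2\,\Ex\sum_{j=0}^N\norm{v_j}^2}{N+1}.
\end{align*}
The equality is exchangeability, and the next inequality follows from Eq.~\eqref{eq:frame}.
In the last one, the cross terms have mean zero and $S\succeq N\lambda I$.

\textbf{Step 3:}
Choose an orthonormal basis $(\phi_l)$ of $U$ with $T\phi_l=\theta_l\phi_l$.
Cauchy--Schwarz, applied to $1=\Ex\ip{S^{1/2}\phi_l,S^{-1/2}\phi_l}$, gives
$\Ex\ip{\phi_l,S^{-1}\phi_l}\ge(N\lambda+(N+1)\theta_l)^{-1}$.
Taking the trace in Eq.~\eqref{eq:frame}, we get
\[
\Ex\sum_{j=0}^N\norm{v_j}^2=\sum_l\big(1-N\lambda\,\Ex\ip{\phi_l,S^{-1}\phi_l}\big)
\le\sum_l\frac{(N+1)\theta_l}{N\lambda+(N+1)\theta_l}\le\frac{N+1}N\gamma_T(\lambda).
\]
The three steps prove Eq.~\eqref{eq:ridge}.
For Eq.~\eqref{eq:ridge_rate}, note that $N\lambda\ge1$ and $\gamma_T(\lambda)/N\le c\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
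Let $g$ be a model of finite risk and put $h:=g(P_\X)-Gm_{P_\X}$.
Expanding the square and using Eq.~\eqref{eq:ansatz} gives
\[
\mathcal E^\infty(g)=\mathcal E^\infty(g_G)+\Ex\norm h^2_{L^2(P)}-2\,\Ex\ip{h,\varepsilon}_{L^2(P)}.
\]
Given $P_\X$, the functional $\ip{h,\cdot}_{L^2(P)}$ is fixed, and it is bounded on $L^2(\X)$ by (B1).
Since $\Ex[\varepsilon\mid P_\X]=0$, the last term vanishes.
Thus $g_G$ minimizes $\mathcal E^\infty$, and
\[
\Rk(g_A)=\Ex\norm{(A-G)m_{P_\X}}^2_{L^2(P)}\le c_*^2\,\Ex\norm{(A-G)m_{P_\X}}^2\le c_*^2\,\Ex\norm{(A-G)m_\x}^2,
\]
by (B1) and Jensen's inequality for $m_{P_\X}=\Ex[m_\x\mid P]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first recall how the square roots in the assumptions relate to kernel spaces.
For a kernel $k'\in\mathcal K$ and a probability measure $\mu$ on $\X$, the canonical map $J:\Hs_{k'}\to L^2(\mu)$ has norm at most $\kappa$, and $L:=JJ^*$ is the integral operator of $k'$.
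In the polar decomposition $J^*=QL^{1/2}$, the contraction $Q$ is isometric on the closure of the range of $L^{1/2}$.
As $J^*AJ=Q(L^{1/2}AL^{1/2})Q^*$, we have
\begin{align}
\label{eq:polar}
JQ=L^{1/2}\qquad\text{and}\qquad\gamma_{J^*AJ}=\gamma_{L^{1/2}AL^{1/2}}\quad\text{for bounded }A\succeq0 .
\end{align}

\textbf{Step 1 (within a domain):}
Fix $P$, and take $k'=k_P$ and $\mu=P_\X$.
By (A2) and Eq.~\eqref{eq:polar}, $f_P=Qg_P$ almost everywhere.
So Eq.~\eqref{eq:first} is the problem of Lemma~\ref{lem:ridge} with $n$ points and
\[
U=\Hs_{k_P},\quad V=\mathbb R,\quad u=k_P(\cdot,x),\quad B=\ip{Qg_P,\cdot}_{\Hs_{k_P}},\quad e=y-f_P(x).
\]
Here $R=\kappa$, $s=M$ and $\norm B_\HS\le c_1$, and $T=J^*J$ has the effective dimension of $G_{k_P,P}$.
By (A3), Eq.~\eqref{eq:ridge_rate} and (B1),
\[
\Ex[\norm{\eta'}^2\mid P]\le(c^*)^2c_8\,n^{-\frac1{1+c_3}} .
\]
Next, $-\eta''$ is the centered average of the $n$ independent vectors $Gk(\cdot,x_j)$.
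Each has norm at most $\norm\beta_{L^2(\X^2)}\kappa^2\le\sqrt{c_4}\,\kappa^3$, so $\Ex[\norm{\eta''}^2\mid P]\le c_4\kappa^6/n$.
Averaging over $P$ gives
\begin{align}
\label{eq:errors}
\Ex\norm{\eta'}^2+\Ex\norm{\eta''}^2\le\rho_n .
\end{align}

\textbf{Step 2 (across domains):}
Now take $k'=k$, and let $\mu$ be Lebesgue measure.
The formula $(Ah)(t)=\ip{b(t,\cdot),h}_{\Hs_k}$ identifies the slopes $b$ of finite penalty in Eq.~\eqref{eq:second} with the Hilbert--Schmidt operators $A:\Hs_k\to L^2(\X)$.
The penalty becomes $\lambda\norm A_\HS^2$, and the integral operator with kernel $b$ is $AJ^*$.
Let $B$ correspond to the slope $Qf_0(t,\cdot)$. Then $\norm B_\HS\le\norm{f_0}_{L^2(\X^2)}$, and $G=BJ^*$ by Eq.~\eqref{eq:polar}.
So Eq.~\eqref{eq:second} is the problem of Lemma~\ref{lem:ridge} with
\[
U=\Hs_k,\quad V=L^2(\X),\quad u=J^*m_\x,\quad e=f_\z-Gm_\x=\varepsilon+\eta'+\eta''.
\]
Here $R=\kappa^3$, and $T=J^*G_CJ$ has the effective dimension of $T_k$.
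Since $\widehat G=\widehat BJ^*$, Lemma~\ref{lem:risk}, applied conditionally on the sources, gives
\begin{align}
\label{eq:reduction}
\Ex\,\Rk(\widehat g)\le c_*^2\,\Ex\norm{(\widehat B-B)u_0}^2 .
\end{align}

\textbf{Step 3 (the noise):}
The noise $\varepsilon$ is a function of $P$ that is independent of $P_\X$, and the law of $\x$ given $P$ depends only on $P_\X$.
Hence $\varepsilon$ is independent of $\x$.
Together with (B3) and (B4), this shows that each of $\varepsilon,\eta',\eta''$ is centered and independent of $u$.
Therefore $\Ex[e\mid u]=0$ and, by Eq.~\eqref{eq:errors},
\[
\Ex[\norm e^2\mid u]\le3\big(\sigma^2+\Ex\norm{\eta'}^2+\Ex\norm{\eta''}^2\big)\le3\bar\sigma^2 .
\]
By (A5) and Eq.~\eqref{eq:ridge_rate}, the right side of Eq.~\eqref{eq:reduction} is at most $K(n)N^{-1/(1+c_6)}$.
Markov's inequality for $\Rk(\widehat g)\ge0$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
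We have $(1+\kappa^6)^2\le2(1+\kappa^{12})\le2(1+2\kappa^{10})^2\le2D^2$ and $3c_5\le\kappa^{-10}D^2\le\kappa^{-10}D^4$.
Hence $\kappa^8c_7K(n)\le C'(n)$.
Assumption (B2) enters only because $c_7$ appears in $C'(n)$.
Eq.~\eqref{eq:coercive} with $r=\lceil\kappa^{-4}\rceil$, which is a single test function when $\kappa\ge1$, gives $\kappa^8c_7\ge1$.
Thus $K(n)\le C'(n)$.
Since $\delta^{-1}\le\delta^{-2}\log(4/\delta)$, Theorem~\ref{thm:main} implies Eq.~\eqref{eq:original}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Eq.~\eqref{eq:errors}, Eq.~\eqref{eq:reduction} and the independence of $\varepsilon$ and $u$ were obtained without (B3) and (B4).
Let $(u_j,\varepsilon_j,\eta_j)$ be the values of $(u,\varepsilon,\eta'+\eta'')$ for the sources $j=1,\dots,N$ and for an independent test domain $j=0$.
The ridge estimator is linear in the labels, so Eq.~\eqref{eq:update} gives
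\[
(\widehat B-B)u_0=(\widehat B_1-B)u_0+a\sum_{j=1}^N\ip{v_0,v_j}\eta_j ,
\]
where $\widehat B_1$ is fitted to the labels $Bu_j+\varepsilon_j$, and $a\le1+\kappa^6$.
The first term is bounded by Eq.~\eqref{eq:ridge_rate} with $s=\sigma$.

For the second, Eq.~\eqref{eq:frame} shows that the Gram matrix $H=(\ip{v_i,v_j})_{i,j=0}^N$ lies between $0$ and $I$.
So does its diagonal part, and hence $H-\operatorname{diag}H$ acts as a contraction on $V^{N+1}$.
By exchangeability and Eq.~\eqref{eq:errors},
\[
\Ex\Big\lVert\sum_{j\ne0}H_{0j}\eta_j\Big\rVert^2
=\frac1{N+1}\,\Ex\sum_{i=0}^N\Big\lVert\sum_{j\ne i}H_{ij}\eta_j\Big\rVert^2
\le\Ex\norm{\eta_0}^2\le2\rho_n .
\]
Insert both bounds into Eq.~\eqref{eq:reduction}, using $\norm{p+q}^2\le2\norm p^2+2\norm q^2$.
\end{proof}

\end{document}
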